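# Memory, Bandwidth and Distance: Limits of Cooperative Online Learning with Partial Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a sensor network with finite resources can jointly estimate the state and the unknown nonlinearity of a Lur'e system, the problem addressed by COIN-GP. For a Matérn kernel of smoothness $\nu>1$, state dimension $n$ and a sufficiently large norm bound, the optimal ultimate error has order
$$\bar v+\max_U\,2^{-R(U)}S(U)^{-(\nu/n+1/2)},$$
provided that every agent and link has some minimal resources. Here $\bar v$ bounds the noise, $S(U)$ is the memory of a set $U$ of agents in bits, and $R(U)$ is the bit rate entering $U$. The lower bound holds for every algorithm, and one collectable sensor suffices to attain it. We also prove that cooperation has a range of $\Theta(\log(1/\bar v))$ hops. A model stored within this range gives a model-free agent error $O(\bar v)$, whereas models stored beyond it cannot replace local memory at any bandwidth. For the squared exponential kernel, nearly matching cut bounds are obtained.

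## I. Introduction

Cooperative learning promises that a network can estimate an unknown system well even though most of its agents are too small to learn it. The COIN-GP framework of Yang et al. [1] pursues this goal under partial measurements. Sensors satisfying a collectability condition train Gaussian process (GP) models, and the remaining agents rely on their neighbors' predictions.

The analysis in [1] bounds the ultimate error of one such scheme. It does not say how few agents need a model, how small the models may be, or how far communication can substitute for them. These questions matter because a deployed GP must have bounded size, which is the first limitation discussed in [1]. We answer them by lower bounds for all algorithms, together with matching constructions.

### A. Related Work

Data-rate theorems relate the bit rate needed for state estimation to an entropy of the plant [2]–[4], with extensions to model detection [3] and unknown inputs [5]. They do not charge the decoder for storing a model.

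Model size is studied in [7] through metric entropy. Quan and Lin [6] prove memory lower bounds for one-pass nonparametric regression by hiding bits in bump functions and reducing from the index problem. Our range bound uses this idea. However, our learner watches a single autonomous trajectory forever, so the hard queries must be generated by the plant itself. Trajectories that cover the state space also appear in the statistical lower bounds of Schötz and Siebel [8].

For networks, cut-set bounds combining memory and rate are familiar from caching [9]. Limits caused by hop delays appear in decentralized decision-making [10], and memory and delay are compared for multi-agent disturbance rejection in [11]. We know of no earlier matching memory–rate bounds, or bounds on the range of cooperation, for unknown nonlinear dynamics.

Our constructions borrow identification by enumeration [12], zooming quantizers [13], modulo coding with side information [14], disjoint branchings [15] and snap-back orbits [16].

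### B. Contribution and Structure

- **Cut-set law.** The optimal error is determined up to a factor independent of the memories, rates and noise level (Theorems 1 and 3).
- **Range of cooperation.** A stored model can serve agents $\Theta(\log(1/\bar v))$ hops away and no farther (Theorems 2 and 4).
- **Hard instances.** The lower bounds hold for every controllable plant, all sensors and every graph.

Section II formulates the problem. Section III presents the protocols and the lower bounds, Section IV gives examples, and Section V concludes. The longer proofs are in the supplementary material at the end.

## II. Preliminaries and Problem Formulation

### A. Notation and Graph Theory

The agents $\mathcal V=\{1,\dots,N\}$ form a connected undirected graph. The set $\mathcal N_i^D$ contains the agents within $D$ hops of $i$, including $i$. The letter $U$ denotes a nonempty subset of $\mathcal V$, possibly $\mathcal V$ itself. Logarithms have base 2.

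Positive constants $c,C$ may change between occurrences. They may depend on the plant, kernel, norm bound and operating region, and in upper bounds on the reconstruction formulas of Definition 2. Any other dependence is stated.

### B. Problem Formulation

As in [1], consider
$$x(k+1)=\mathbf Ax(k)+\mathbf bf(x(k)),\qquad y_i(k)=\mathbf C_ix(k)+v_i(k),\tag{1}$$
with $x\in\mathbb R^n$ and an unknown scalar function $f$. Write $F_g(x)=\mathbf Ax+\mathbf bg(x)$.

**Assumption 1.** The pair $(\mathbf A,\mathbf b)$ is controllable, and $\|\mathbf C_i\|\le1$. The function $f$ lies in the ball $\mathcal F=\{\|f\|_\kappa\le\Gamma\}$ of the reproducing kernel Hilbert space (RKHS) of a kernel $\kappa$. The trajectory stays in a closed ball $\mathbb X$ centered at the origin, and $\|v_i(k)\|\le\bar v$ with $0<\bar v\le1/2$.

An *instance* is an admissible choice of $f$, trajectory and noise. Throughout, $\ell=\lceil\log(1/\bar v)\rceil$.

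**Definition 1.** In a *protocol*, agent $i$ keeps $S_i\ge1$ bits between steps. At step $k$ it receives $R_{ji}$ bits from each neighbor $j$, computed from the memory with which $j$ entered that step. From these messages, its own memory and $y_i(k)$, it computes estimates $\hat x_i(k),\hat f_i(k)$ and its next memory. All maps are Borel, and may depend on $k$ and on a common random seed independent of the instance.

The *ultimate error* $e_i$ is the least number such that, for every instance,
$$\limsup_{k\to\infty}\max\{\|\hat x_i(k)-x(k)\|,\ |\hat f_i(k)-f(x(k))|\}\le e_i\quad\text{almost surely.}$$

This is a per-agent version of the practical convergence criterion of [1]. COIN-GP with finite precision and a finite data budget is a protocol. We set
$$S(U)=\sum_{i\in U}S_i,\qquad R(U)=\sum_{j\notin U,\ i\in U}R_{ji},$$
with $R_{ji}=0$ for non-neighbors.

**Definition 2.** Sensor $i$ is *collectable* if there are $\tau$ and matrices $E_t$ such that $x(k)=\sum_{|t|\le\tau}E_t\mathbf C_ix(k+t)$ for $k\ge\tau$ along every solution of (1).

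The condition of [1, Lemma 3] gives such a formula with $\tau=2n$. At step $k+\tau$, a collectable sensor thus obtains a rounded estimate $\xi(k)$ with $\|\xi(k)-x(k)\|\le C2^{-\ell}$, using $O(\ell)$ bits.

Controllability provides $w$ with $w^T\mathbf A^d\mathbf b=0$ for $d<n-1$ and $\rho:=w^T\mathbf A^{n-1}\mathbf b>0$. The matrix $W$ with rows $w^T\mathbf A^d$, $0\le d<n$, is invertible. With $\zeta=w^Tx$ and $z=Wx$, the plant is equivalent to
$$z(k)=(\zeta(k),\dots,\zeta(k+n-1)),\qquad \zeta(k+n)=\gamma^Tz(k)+\rho f(x(k)),\tag{2}$$
where $\gamma^T=w^T\mathbf A^nW^{-1}$. We scale $w$ so that $W\mathbb X\supset[-2n,2n]^n$. A sequence $\zeta$ is *admissible* if it arises from an instance.

### C. Gaussian Process Models

**Assumption 2.** The kernel is either Matérn with smoothness $\nu>1$ or squared exponential (SE). Set
$$\alpha=\frac\nu n+\frac12 .$$

The Matérn RKHS is the Sobolev space $H^s(\mathbb R^n)$, $s=\nu+n/2$, with an equivalent norm [17]. For the SE kernel with length scales $l_d$, let $E(x)=\exp(-\sum_dx_d^2/2l_d^2)$. Up to a common factor, the functions
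$$E(x)\prod_d\frac{(x_d/l_d)^{m_d}}{\sqrt{m_d!}},\qquad m\in\mathbb N_0^n,\tag{3}$$
form an orthonormal basis of its RKHS [19].

**Lemma 1.** The ball $\mathcal F$ is bounded in $C^{1,\vartheta}(\mathbb R^n)$ for some $\vartheta>0$. For $S\ge1$ it contains a list of at most $2^{S/2}$ functions that approximates each of its members uniformly on $\mathbb X$ within $C2^{-\lambda(S)}$, where
$$\lambda(S)=\alpha\log S\quad\text{(Matérn)},\qquad\lambda(S)=cS^{1/(n+1)}\quad\text{(SE)}.$$

*Proof.* The first claim is Sobolev embedding. For $s>n/2$, the $m$-th entropy number of $H^s(\mathbb X)\to C(\mathbb X)$ is $O(m^{-s/n})$ [18], which gives the Matérn case. For the SE kernel, truncating (3) at degree $d$ costs at most $C2^{-d}$. The remaining $O(d^n)$ coefficients need $O(d)$ bits each. Moving the list into $\mathcal F$ at most doubles the error. ∎

## III. Cooperative Learning with Limited Resources

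We first describe data collection, then cooperation, and finally show that the resulting errors are optimal. Until the end of Theorem 1, sensor 1 is collectable and constants may depend on $N$. Stored numbers are clipped to a fixed range, so the memory bounds also hold during transients.

### A. Data Collection Strategy

Give agent $j$ the precision
$$\ell_j=\min\{\ell,\lfloor\lambda(S_j)\rfloor\},\qquad\epsilon_j=2^{-\ell_j}.$$
It uses half its memory for a pointer into the list of Lemma 1, starting at the first entry.

Divide time into frames of length $C\ell$. In each frame, sensor 1 independently draws a uniform time $k$ and stores $(\xi(k),\xi(k+1))$. It then broadcasts this pair along a spanning tree at one bit per step. Agent $j$ advances its pointer whenever its current candidate $g$ fails the test
$$\|\xi(k+1)-F_g(\xi(k))\|\le C_1\epsilon_j.\tag{4}$$

**Lemma 2.** For a suitable $C_1$, the pointer almost surely stops at a function $g_j$ satisfying $|g_j(x(k))-f(x(k))|\le C\epsilon_j$ for all large $k$.

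*Proof.* Some candidate is within $C\epsilon_j$ of $f$ on $\mathbb X$. For large $C_1$ it never fails, so the pointer stops.

For each candidate, the set of times at which (4) fails is fixed by the instance. If this set is infinite, the second Borel–Cantelli lemma shows that it is almost surely sampled infinitely often. Since the list is finite, the final candidate fails only finitely often. The claim follows from (4) and the Lipschitz bound. ∎

### B. Observer-based Cooperative Learning

Once it has a model, an agent can follow the state using a constant bit rate.

**Lemma 3.** With $O(1)$ further bits per link and step, and $O(\ell)$ further memory, each agent $j$ computes at step $k-N$ a forecast of $\zeta(k+n)$. Almost surely, its error is at most $C\epsilon_j$ for all large $k$.

*Proof.* A *run* for agent $j$, started at $k_0$, has stages $t=0,\dots,2\ell-1$ and resolutions $\Delta_t=\max\{2^{-t},\epsilon_j\}$. At stage $t$, sensor 1 sends the integer vector $\lfloor\xi(k_0+t)/\Delta_t\rfloor$ modulo $K$.

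Let $p_t=\Delta_t\lfloor\xi(k_0+t)/\Delta_t\rfloor$, so that $\|p_t-x(k_0+t)\|\le C\Delta_t$. For late runs, Lemma 2 gives
$$\|p_0\|\le C,\qquad\|p_{t+1}-F_{g_j}(p_t)\|\le C\Delta_{t+1},$$
with $C$ independent of $K$. If $K>2C$, the residues determine $p_0,p_1,\dots$ successively.

Start a run every $\ell$ steps. Every late time then belongs to the second half of a run, where $\Delta_t=\epsilon_j$. Thus agent $j$ knows the state within $C\epsilon_j$ after a bounded delay. A bounded number of iterations of $F_{g_j}$ gives the forecast. ∎

The agents now share the digits of their forecasts. A *branching with root set* $V$ is a spanning directed forest whose arcs point away from its set of roots $V$.

**Lemma 4 (Edmonds [15]).** A directed multigraph has arc-disjoint branchings with prescribed nonempty root sets $V_1,\dots,V_L$ if and only if every nonempty vertex set $U$ is entered by at least $|\{l:V_l\cap U=\emptyset\}|$ arcs.

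**Theorem 1.** Let one sensor be collectable. There is $C$, depending also on $N$, with the following property. If $S_i\ge C\ell$ for all agents and $R_{ji}\ge C$ on all links, then some protocol achieves
$$\max_ie_i\le C\Big(\bar v+\max_U2^{-R(U)-\lambda(S(U)/N)}\Big).$$

*Proof.* On each link, reserve the bits used above and $3N^N$ further bits. Denote the remaining rates by $R'_{ji}$, and form a multigraph with $R'_{ji}$ arcs from $j$ to $i$. Put
$$L=\min_U\Big(R'(U)+\max_{j\in U}\ell_j\Big),\qquad V_l=\{j:\ell_j\ge l\}\quad(1\le l\le L).$$
Taking $U=\mathcal V$ shows that each $V_l$ is nonempty. A set $U$ misses exactly $(L-\max_{j\in U}\ell_j)^+\le R'(U)$ root sets, so Lemma 4 applies.

Ignoring arc multiplicities, there are at most $N^N$ different branchings. Equal root sets have consecutive indices. After reordering, $\{1,\dots,L\}$ therefore splits into at most $N^N$ blocks $(l_{r-1},l_r]$, with $l_0=0$, each using a single branching.

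Divide $\zeta(k+n)$ and its forecasts by a large constant, obtaining $|u|\le1$ and $|u_j-u|\le2^{-\ell_j}$. For block $r$, every root $j$ sends
$$\lfloor2^{l_r}u_j\rfloor\bmod2^{\,l_r-l_{r-1}+3}$$
down its tree. These packets fit the rates. They are pipelined over $k$, arrive by step $k$, and need $O(\ell)$ memory.

Fix a receiver. Let $a_0=0$ and $a_r=2^{-l_r}\lfloor2^{l_r}u_j\rfloor$, where $j$ is its root for block $r$. Since $\ell_j\ge l_r$,
$$|a_r-u|\le2\cdot2^{-l_r},\qquad|a_r-a_{r-1}|\le3\cdot2^{-l_{r-1}}.$$
The packet specifies $a_r$ modulo $8\cdot2^{-l_{r-1}}$, so the receiver decodes every $a_r$.

At step $k$, each agent consequently knows $\zeta(k),\dots,\zeta(k+n)$ within $C2^{-L}$, and (2) gives both estimates. The bound follows from $R'(U)\ge\max\{0,R(U)-C\}$ and $\max_{j\in U}S_j\ge S(U)/N$. ∎

When all sensors are collectable, a different protocol has constants independent of $N$. It transmits a prediction together with a gradient.

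**Theorem 2.** Let all sensors be collectable, with common bounds on $\tau$ and $\|E_t\|$. There are $c,C$, independent of the graph, with the following property. Suppose $S_i\ge C\ell^2$ for all agents and $R_{ji}\ge C\ell$ on all links. If every agent is within $c\ell$ hops of an agent with $\lambda(S_j)\ge\ell$, then a deterministic protocol achieves $\max_ie_i\le C\bar v$.

*Proof.* Call the agents with $\lambda(S_j)\ge\ell$ *holders*, and choose a forest rooted at them of depth $D\le c\ell$. Each holder applies (4) to all its own pairs. Its final candidate $g$ has error at most $C\bar v$ along the late trajectory.

Let $\Lambda\ge2$ bound the Lipschitz constants of all $F_g$, $g\in\mathcal F$. At step $k-D$, the holder computes $p=F_g^{D+\tau}(\xi(k-D-\tau))$, so $\|p-x(k)\|\le C\Lambda^D\bar v$. It sends down its tree the coefficients of
$$a_k(x)=g(p)+\nabla g(p)^T(x-p),$$
rounded to precision $2^{-\ell}$. For small $c$, Lemma 1 gives
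$$|a_k(x(k))-f(x(k))|\le C\bar v+C(\Lambda^D\bar v)^{1+\vartheta}\le C\bar v.$$

Each agent buffers $O(D+\tau+1)$ such packets. It propagates its own $\xi(k-\tau)$ through $F_{a_{k-\tau}},\dots,F_{a_{k-1}}$ to obtain $\hat x_i(k)$, and sets $\hat f_i(k)=a_k(\hat x_i(k))$. The slopes are bounded, so both errors are $O(\bar v)$. ∎

### C. Performance Analysis

A learner of ultimate accuracy may have seen the hard part of a trajectory arbitrarily often. The next lemma shows that repetition does not overcome a shortage of memory and rate.

**Lemma 5.** Let $\zeta^0$ and $\eta_k>0$ be $T$-periodic, with $T>n$. Suppose $\zeta^0+\theta$ is admissible for every $T$-periodic $\theta$ with $|\theta_k|\le\eta_k$. Then every protocol satisfies, for $i\in U$,
$$e_i\ge\rho^{-1}\,2^{-R(U)-S(U)/(T-n)}\Big(\prod_{k=n}^{T-1}\eta_k\Big)^{1/(T-n)}.$$

*Proof.* See Supplement A. ∎

To use this lemma, we need orbits that fill an $n$-dimensional region without wasting steps, since uninformative steps would let the network send data in advance.

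**Lemma 6.** There is $g\in C_c^\infty(\mathbb R)$ such that, for every $q\in(0,1]$, the recursion $\zeta(k+n)=g(\zeta(k))$ has a periodic solution $\zeta^0$ in $[0,2n-1]$ with the following properties. Its period satisfies $cq^{-n}\le T\le Cq^{-n}$, and there are $T$-periodic radii $r_k\in(0,q]$ with
$$\|z^0(k)-z^0(l)\|_\infty\ge r_k\quad(l\not\equiv k\bmod T),\qquad\prod_{k=0}^{T-1}r_k\ge(cq)^T.$$

*Proof.* See Supplement B. ∎

**Theorem 3.** For the Matérn kernel there is $\Gamma_0$ such that, if $\Gamma\ge\Gamma_0$, every protocol satisfies
$$e_i\ge c\big(\bar v+2^{-R(U)}S(U)^{-\alpha}\big)\qquad\text{whenever } i\in U.$$
For the SE kernel and any $\delta>0$, the same holds with $S(U)^{-\alpha}$ replaced by $2^{-CS(U)^{1/(n+1)+\delta}}$, where $\Gamma_0,c,C$ depend on $\delta$.

The constants are independent of the graph and sensors. The second term remains even if all sensors measure the full state without noise and the agents outside $U$ know $f$.

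*Proof.* See Supplement C. ∎

For Matérn kernels, under the hypotheses of Theorems 1 and 3, we obtain
$$\boxed{\ \inf_{\text{protocols}}\ \max_ie_i\ \asymp\ \bar v+\max_U\,2^{-R(U)}S(U)^{-\alpha}.\ }\tag{5}$$

The upper constant in (5) depends on $N$. This is unavoidable, because large networks face a second obstruction.

**Theorem 4.** For the Matérn kernel and sufficiently large $\Gamma$, every protocol satisfies
$$e_i\ge c\,S\big(\mathcal N_i^{C\ell}\big)^{-\alpha}.$$
The constants are independent of the graph, sensors and rates. The bound holds even if all agents outside $\mathcal N_i^{C\ell}$ know $f$ and have unlimited memory.

*Proof.* See Supplement D. ∎

**Remark 1.** Some lower bound on $\Gamma$ is necessary. If $\mathbf A$ is Schur and $\Gamma$ is small, every $F_f$ is a contraction in a suitable norm. The trajectory then converges, and a collectable sensor attains error $O(\bar v)$ without any model.

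## IV. Examples

The following examples use the Matérn kernel and large $\Gamma$.

### A. An Agent without a Model

Let an agent with $S$ bits be the center of a star with a fixed number $d$ of holders, each sending $R$ bits per step. By (5), the optimal error has order $\bar v+2^{-dR}S^{-\alpha}$. The threshold for accuracy of order $\epsilon\ge\bar v$ is therefore
$$dR+\alpha\log S=\log(1/\epsilon)+O(1).$$
A rate independent of $\epsilon$, as in classical data-rate theorems, requires memory of order $\epsilon^{-1/\alpha}$. An agent with polylogarithmic memory must instead receive almost all $\log(1/\epsilon)$ digits at every step.

### B. Sliding Windows in Large Networks

Suppose each agent stores $S\ge C\ell$ bits, for instance a sliding window of samples. A collectable agent alone can achieve $C(\bar v+S^{-\alpha})$, by Theorem 1 with $N=1$. On a $d$-dimensional grid of any size, Theorems 3 and 4 give
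$$e_i\ge c\big(\bar v+(S\ell^d)^{-\alpha}\big),$$
with $c$ depending on $d$. Cooperation improves on the best isolated learner by at most a factor $O(\ell^{d\alpha})$, however many agents participate.

### C. Sparse Placement of Models

Consider a long path of identical collectable sensors, with rates as in Theorem 2. Some agents are holders, and the others have $\Theta(\ell^2)$ bits. Holders spaced $c\ell$ apart give error $O(\bar v)$. A single gap longer than $C\ell$ forces an error of at least $c\ell^{-3\alpha}$. For small noise, the least fraction of holders giving error $O(\bar v)$ is thus $\Theta(1/\log(1/\bar v))$.

## V. Conclusion and Discussion

Two quantities limit any improvement of COIN-GP. Across a cut, one additional bit per step is worth multiplying the memory by $2^{1/\alpha}$. Across distance, a model is useful for only logarithmically many hops.

Several limitations remain. The upper bounds count memory kept between steps, but not computation, and enumeration can have very long transients. Theorem 1 uses randomization and transmits samples, which COIN-GP avoids. For the SE kernel, the memory exponents differ by an arbitrarily small $\delta$, and Theorem 4 is not proved. The optimal error for small $\Gamma$ also remains open.

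## Supplementary Material

### A. Proof of Lemma 5

Draw $\theta_0,\dots,\theta_{T-1}$ independently and uniformly from their intervals, and use zero noise. Fix $\epsilon>e_i$. Let $\mathcal E_m$ be the event that agent $i$ predicts $f(x(k))$ within $\epsilon$ for all $mT\le k<mT+T-n$. Definition 1 and Fubini's theorem give $\Pr(\mathcal E_m)\to1$.

Fix $m$ and the seed. A *script* lists the memories in $U$ at time $mT$ and all messages entering $U$ during this window. There are at most $2^{S(U)+(T-n)R(U)}$ scripts.

Run the agents in $U$ on a fixed script. Then $\hat f_i(mT+t)$ depends only on $\theta_0,\dots,\theta_{t+n-1}$. By (2), the true value is $\theta_{t+n}/\rho$ plus a function of those same variables. Given them, a successful prediction confines $\theta_{t+n}$ to an interval of length $2\rho\epsilon$. Successive integration and a union bound over scripts give
$$\Pr(\mathcal E_m)\le2^{S(U)+(T-n)R(U)}\prod_{k=n}^{T-1}\frac{\rho\epsilon}{\eta_k}.$$
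Let $m\to\infty$ and then $\epsilon\downarrow e_i$. The argument allows arbitrary incoming messages. ∎

### B. Proof of Lemma 6

Choose $g$ with $g(2j+u)=2j+4u(1-u)$ for $u\in[0,1]$ and $0\le j<n$. Fix distinct odd primes $p_j$, and let $P_j$ be the least positive power of $p_j$ with $P_j\ge1/q$. Then
$$\zeta^0(nt+j)=2j+\sin^2(\pi2^t/P_j)$$
solves the recursion.

*Period.* The $j$-th subsequence has least period $o_j\le P_j$, the order of 2 modulo $P_j$ up to sign. If $d$ is the order of 2 modulo an odd prime $p$, the lifting-the-exponent identity for the $p$-adic valuation reads
$$\operatorname{val}_p(2^{du}-1)=\operatorname{val}_p(2^d-1)+\operatorname{val}_p(u).$$
Hence $o_j$ is divisible by a power of $p_j$ of size at least $cP_j$. The least period $T=n\operatorname{lcm}(o_0,\dots,o_{n-1})$ therefore has order $q^{-n}$. The states within a period are distinct, since the recursion is deterministic.

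*Separation.* For $k\equiv j\bmod n$, write $\zeta^0(k)=2j+\sin^2(\pi a_k/P_j)$ with an integer $1\le a_k<P_j/2$. Set
$$d_k=\min\{a_k,\ P_j/2-a_k\}/P_j.$$
For any other integer $a$ in the same range,
$$\Big|\sin^2\frac{\pi a_k}{P_j}-\sin^2\frac{\pi a}{P_j}\Big|=\Big|\sin\frac{\pi(a_k-a)}{P_j}\,\sin\frac{\pi(a_k+a)}{P_j}\Big|\ge\frac{4d_k}{P_j}.$$
States whose times differ modulo $n$ are at distance at least 1. The separation therefore holds with $r_k=cq\prod_{l=k}^{k+n-1}d_l$.

*Product.* Over one period of the $j$-th subsequence, the numbers $2P_jd_k=\min\{2a_k,P_j-2a_k\}$ are distinct positive integers, because $P_j$ is odd. Their product is at least $o_j!$. The geometric mean of these $d_k$ is thus at least $o_j/(2eP_j)\ge c$, which proves the product bound. ∎

### C. Proof of Theorem 3

Write $S=S(U)$. The constants in the norm estimates below do not depend on $\Gamma$.

*Noise term.* The sequence $\zeta\equiv0$ is admissible with $f=0$. For small $c$, so is $\zeta\equiv c\bar v$: at the corresponding state $x'$, take $f$ to be the multiple of $\kappa(\cdot,x')$ prescribed by (2). Noise can make all measurements zero in both instances. Hence $e_i\ge\|x'\|/2\ge c\bar v$.

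*Two Sobolev facts.* Let $g\in C_c^\infty(\mathbb R)$ and $h\in H^s$. Any sequence in $[-2n,2n]$ satisfying
$$\zeta(k+n)=g(\zeta(k))+h(z(k))\tag{6}$$
satisfies (2) with
$$f(W^{-1}z)=\rho^{-1}\big[\chi(z)(g(z_1)-\gamma^Tz)+h(z)\big],$$
where $\chi$ is a fixed smooth cutoff equal to 1 on $[-2n,2n]^n$. Uniform bounds on $\|g\|_{C^{\lceil s\rceil}}$ and $\|h\|_{H^s}$ therefore make all such sequences admissible for a single $\Gamma_0$.

Next, fix a smooth $\psi$ supported in $\{\|z\|_\infty<1/2\}$ and equal to 1 on $\{\|z\|_\infty\le1/4\}$. For bumps with disjoint supports and radii $r_k\le1$,
$$\Big\|\sum_k\beta_k\psi\Big(\frac{\cdot-z_k}{r_k}\Big)\Big\|_{H^s}^2\le C\sum_k\beta_k^2r_k^{\,n-2s}=C\sum_k\beta_k^2r_k^{-2\nu}.\tag{7}$$
For integer orders, the inequality follows by scaling. The general case follows by complex interpolation of weighted $\ell^2$ spaces and Sobolev spaces [20].

*Matérn kernel.* Apply Lemma 6 with $q\asymp S^{-1/n}$, chosen so that $2nS\le T\le CS$. Set
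$$\eta_k=\tfrac14T^{-1/2}\min_{k-n\le l\le k}r_l^\nu,\qquad\eta=\tfrac14T^{-1/2}q^\nu\asymp S^{-\alpha}.$$
For a periodic perturbation $\zeta=\zeta^0+\theta$ with $|\theta_k|\le\eta_k$, we have $\|z(k)-z^0(k)\|_\infty\le r_k/4$. The defects $\beta_k=\zeta(k+n)-g(\zeta(k))$ satisfy
$$|\beta_k|\le\eta_{k+n}+C\eta_k\le CT^{-1/2}r_k^\nu.$$
Define
$$h=\sum_{k=0}^{T-1}\beta_k\,\psi\big((\cdot-z^0(k))/r_k\big).$$
The supports are disjoint, (6) holds, and (7) gives $\|h\|_{H^s}\le C$. All these perturbations are thus admissible.

Since each $\eta_k\le\eta$,
$$\prod_{k=n}^{T-1}\frac{\eta_k}{\eta}\ge\prod_{k=0}^{T-1}\Big(\frac{r_k}q\Big)^{\nu(n+1)}\ge c^T.$$
As $T-n\ge T/2\ge S$, Lemma 5 yields $e_i\ge c2^{-R(U)}S^{-\alpha}$.

*SE kernel: a separated orbit.* Fix $K\ge2$. Let a smooth $g$ map each interval
$$I_a=\Big[\frac{3a+1}{3K},\frac{3a+2}{3K}\Big],\qquad0\le a<K,$$
affinely onto $[-1,2]$. By (3) and polynomial approximation in $C^1$, some $f_0$ in the RKHS turns (2) into
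$$\zeta(k+n)=g(\zeta(k))+r(z(k)),$$
where $|r|\le1$ and $r$ is 1-Lipschitz for $\|\cdot\|_\infty$ on $[0,1]^n$.

Take a de Bruijn sequence $(a_k)$ of period $T=K^{nL}$, in which each word of length $nL$ occurs once per period. On $T$-periodic sequences with $\zeta(k)\in I_{a_k}$, consider the continuous self-map
$$\zeta(k)\mapsto(g|_{I_{a_k}})^{-1}\big(\zeta(k+n)-r(z(k))\big).$$
Brouwer's theorem gives a fixed point, which is a periodic solution $\zeta^0$.

While their symbols agree, the distance between two states grows by at most a factor $10nK$ in $n$ steps. Different symbols force distance at least $2/(3K)$. The $T$ states are therefore $3q$-separated, where $q=(10nK)^{-L}$.

*SE kernel: perturbations.* Perturb $\zeta^0$ periodically by at most $\eta\le q$. The states remain $q$-separated in $[0,1]^n$, and the defects are at most $C\eta$. For odd $m$, define the polynomial
$$\Phi(z)=\prod_{d=1}^n\left(\frac{\sin(m\arcsin(z_d/2))}{mz_d/2}\right)^{n+1}.$$
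It satisfies $\Phi(0)=1$ and $|\Phi(z)|\le\min\{1,2/(m\|z\|_\infty)\}^{n+1}$ on $[-2,2]^n$. The off-diagonal absolute row sums of $[\Phi(z(k)-z(l))]$ are at most $C(mq)^{-n-1}$. This is at most $1/2$ for a suitable $m\asymp1/q$.

Hence the defects, divided by $\rho E(x(k))$, are interpolated by a polynomial $p$ of degree at most $C/q$ with $|p|\le CT\eta$ on $[-1,1]^n$. The coefficients of $p(Wx)$ are then at most $C^{1/q}T\eta$. Since $T\le q^{-n}$, the basis (3) gives
$$\|p(W\cdot)E\|_\kappa\le q^{-C/q}\eta.$$
With $\eta=q^{C/q}$, every perturbation is realized by $f_0+p(W\cdot)E$, whose norm is at most $\Gamma_0:=\|f_0\|_\kappa+1$.

Choose $K$ so large that $1/q\le T^{1/n+\delta/2}$ for all $L$. Then $\log(1/\eta)\le CT^{1/n+\delta}$. Finally, take the least $L$ with $T\ge2nS^{n/(n+1)}$. Both $\log(1/\eta)$ and $S/(T-n)$ are at most $CS^{1/(n+1)+\delta}$, and Lemma 5 completes the proof. ∎

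### D. Proof of Theorem 4

The plant will repeatedly leave an equilibrium and visit a target at which $f$ stores one bit. Noise conceals the next target until it is too late to consult distant agents.

*Step 1: functions.* Choose $\delta_0=c\bar v<1$ so that $\|z\|_\infty\le\delta_0$ implies $\|W^{-1}z\|\le\bar v$. Put
$$L_0=\lceil\log_4(1/\delta_0)\rceil,\qquad D=n(L_0+1)+1\le C\ell,\qquad S=S(\mathcal N_i^D).$$
Let $q=1/(4\lceil S^{1/n}\rceil)$, $I=\{-\frac34,-\frac34+q,\dots,-\frac12\}$ and $Z=I^n$. Then $T=|Z|$ satisfies $S+1\le T\le CS$. For $\theta\in\{0,1\}^Z$, set
$$h_\theta=\eta\sum_{a\in Z}\theta_a\psi\big((\cdot-a)/q\big),\qquad\eta=\tfrac18T^{-1/2}q^\nu\asymp S^{-\alpha}.$$
By (7), $\|h_\theta\|_{H^s}\le C$. Moreover, $h_\theta$ vanishes whenever some coordinate is at least $-1/4$.

For $\mu\in[4,5]$, choose $g_\mu\in C_c^\infty$, with derivative bounds uniform in $\mu$, such that
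$$g_\mu(u)=\mu u(1-u)\ \text{ on }[-\tfrac14,\tfrac54],\qquad g_\mu(u)=-u\ \text{ on }[-1,-\tfrac13].$$
On $[-1,0]$, the logistic part has an inverse branch $\phi$ with values in $[-\frac14,0]$. This branch fixes 0 and is $\frac14$-Lipschitz.

*Step 2: passages between targets.* Fix $0<\delta\le\min\{\delta_0,\eta\}$ with $\|\gamma\|_1\delta\le\eta/4$. Consider the finitely many intervals
$$J_{p,\sigma}=\sigma\eta-p+[-\delta,\delta]\subset(0,1),\qquad p\in I,\ \sigma\in\{0,1\}.$$
On $[0,1]$, the map $g_4$ is conjugate to the tent map. Hence some iterate $g_4^t$ maps each of these intervals onto $[0,1]$. Fix $g=g_\mu$ with $\mu>4$ so close to 4 that every $g^t(J_{p,\sigma})$ contains $[\frac14,\frac34]$, and the first $t+2$ iterates of $[0,1]$ stay in $[-\frac14,\frac54]$.

Since $g^2(\frac12)<0<g^2(\frac14)$, the function $g^{t+2}$ changes sign on $J_{p,\sigma}$. It thus has a zero $u^*=u^*_{p,\sigma}$ that is a limit of points of $J_{p,\sigma}$ where it is negative. Take a segment from $u^*$ to such a point, so short that its iterates up to order $t+2$ stay within $\delta$ of those of $u^*$. Its image under $g^{t+2}$ contains $[-4^{-L},0]$ for some $L>L_0$, which can be chosen common to all $(p,\sigma)$.

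Put $P=t+3+L$. Given $p'\in I$ and $u'$ with $|u'-p'|\le\delta$, select $u_1$ in the segment with $g^{t+2}(u_1)=\phi^L(u')$. Set $u_0=\sigma\eta-u_1$ and $u_{l+1}=g(u_l)$ for $l\ge1$. This *passage* satisfies
$$|u_0-p|\le\delta,\qquad u_1=g(u_0)+\sigma\eta,\qquad u_P=u',$$
and $u_l\in[-\frac14,\frac54]$ for $0<l<P$. Term by term, it is within $\delta_0$ of the nominal list
$$p,\ u^*,\ g(u^*),\dots,g^{t+2}(u^*),\ 0,\dots,0,\ \phi^{L_0}(p'),\dots,\phi(p'),\ p'.\tag{8}$$

*Step 3: instances.* Fix $\theta$ and any targets $a_0,a_1,\ldots\in Z$, and let $k_m=mnP$. For $0\le j<n$, fill the times $k_m+j+nl$, $0\le l\le P$, with a passage from coordinate $j+1$ of $a_m$ to the same coordinate of $a_{m+1}$. Use $\sigma=\theta_{a_m}$ if $j=0$, and $\sigma=0$ otherwise.

Finitely many passages can be joined by choosing them backward in time. All conditions are closed, so a diagonal limit gives an infinite sequence $\zeta$.

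At time $k_m$, the state is within $\delta\le q/4$ of $a_m$, so $h_\theta(z(k_m))=\eta\theta_{a_m}$. At every other time some coordinate is at least $-1/4$, so $h_\theta(z(k))=0$. Thus (6) holds and $\zeta$ is admissible. By the choice of $\delta_0$, noise can make all sensors report exactly the outputs of the nominal sequence assembled from (8).

*Step 4: counting.* By (2),
$$\big|\rho f(x(k_m))+(a_m)_1+\gamma^Ta_m-\eta\theta_{a_m}\big|\le(1+\|\gamma\|_1)\delta.$$
We may take $\delta$ in Step 2 small enough that the right side is at most $\eta/4$. Suppose $e_i<\eta/(4\rho)$. Comparing $\rho\hat f_i(k_m)+(a_m)_1+\gamma^Ta_m$ with $\eta/2$ then recovers $\theta_{a_m}$ for all large $m$, almost surely. Draw $\theta$ and all targets independently and uniformly. By Fubini's theorem, the probability that the $m$-th guess is wrong tends to zero.

Now fix $m\ge1$ and the seed, and put $k'=k_m-n(L_0+1)$. By (8), measurements before $k'$ depend only on $\theta$ and earlier targets. Measurements during $[k',k_m]$ depend only on $a_m$. Since messages travel one hop per step, the guess is a function of $a_m$ and the $S$ bits held in $\mathcal N_i^D$ at time $k'$.

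Each value of these bits gives correct guesses at all targets for at most one $\theta$. With probability at least $1-2^{S-T}\ge1/2$, the actual memory therefore gives a wrong guess at some target. The independent target $a_m$ equals it with probability at least $1/T$.

The $m$-th guess is thus wrong with probability at least $1/(2T)$ for every $m$, a contradiction. Hence $e_i\ge\eta/(4\rho)\ge cS^{-\alpha}$. Nothing was assumed about the memories outside $\mathcal N_i^D$. ∎
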